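# Sharp Bounds on the Identification Error in Independent Component Analysis With Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—In noise of amplitude $\sigma$, prewhitening may leave an error of order $\sigma^2$ in the estimated mixing matrix, however long the record. We determine how much of this limitation applies to all algorithms for independent component analysis. The mixture is real and well conditioned, and the noise is centered and independent of the sources. Of its distribution we know only that its projections have $p$th absolute moment at most $\sigma^p$, for an integer $p\geqslant2$. For fixed dimensions, $T$ independent samples and a class of non-Gaussian sources with Gaussian or lighter tails, the minimax error, up to scale and order of the columns, has the exact order**

$$T^{-1/2}+\frac{\sigma^p}{\sqrt{\log(e+T\sigma^{2p})}}+\sigma^{p+1}.$$

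**Thus, if only the noise power is bounded, the ultimate worst-case error is cubic in $\sigma$. Methods based on finitely many moments cannot guarantee this accuracy, and no algorithm can guarantee to improve on $\sigma^2$ by more than a factor of order $\sqrt{\log T}$. An explicit contrast attains the rate. For finite-alphabet sources, its error bound has no logarithmic term. For sources with an exponential moment, a mixing direction is exactly identifiable in all sufficiently weak noise if and only if the characteristic function of its source has a real zero.**

***Index Terms*—Characteristic function, higher order statistics (HOS), independent component analysis (ICA), minimax estimation, prewhitening.**

## I. Introduction

Consider the independent component analysis (ICA) model

$$Y=\mathbf MX+N \tag{1}$$

with observations $Y\in\mathbb R^J$, a vector $X\in\mathbb R^I$ of independent sources, and noise $N\in\mathbb R^J$ independent of $X$. We take $2\leqslant I\leqslant J$. The identification problem is to estimate the columns of $\mathbf M$, up to scale and order, from $T$ independent realizations of $Y$.

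The classical algorithms [1], [2] first whiten the data and then look for an orthogonal factor. Cardoso [3] bounded the separation quality of such schemes. De Lathauwer, De Moor and Vandewalle [4] did the same for identification: they computed the smallest Frobenius error that remains possible after a given prewhitening. In noise of amplitude $\sigma$ and unknown covariance, this error can be of order $\sigma^2$ even for infinite $T$.

Their bound raises the question of how much of this error is caused by the prewhitening, and how much by the noise itself. For Gaussian noise the answer is known, since statistics that ignore Gaussian terms remove the bias [5]–[8]. Without noise, Auddy and Yuan [9] found the minimax rate $\sqrt{I/T}$ per column for square mixtures.

Less is known when the noise may be impulsive or contain unmodeled interference. Chen and Bickel [10] proved that a characteristic-function estimator is robust against small additive noise. The perturbation bounds of [11], [12] control the error through the disturbance of moment-type statistics. Exact recovery in unknown noise is possible with additional structure, such as independent blocks of noise coordinates or temporally dependent sources [13], [14]. To our knowledge, the best achievable accuracy without such structure has not been determined.

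We assume only that the projections of $N$ have $p$th absolute moment at most $\sigma^p$. The case $p=2$ is a bound on the signal-to-noise ratio (SNR) and nothing else. For well-conditioned mixtures, under the assumptions listed in Section II, we prove the following.

1. Methods based on finitely many moments have a worst-case bias of order at least $\sigma^p$ (Proposition 1). For $p=2$, higher order only methods therefore share the limitation of prewhitening.
2. The distribution of $Y$ nevertheless determines every mixing direction within $C\sigma^{p+1}$, provided that no source characteristic function vanishes on an interval. The constant does not depend on the dimensions, and the exponent is exact (Theorem 5).
3. For sources with Gaussian or lighter tails, the worst-case error descends from $\sigma^p$ to $\sigma^{p+1}$ at the speed $1/\sqrt{\log(e+T\sigma^{2p})}$ (Theorem 7). For fixed dimensions, our upper and lower bounds match for all $T\geqslant J$ and $\sigma\leqslant1$. For square mixtures of growing size they match within a factor $\sqrt{\log J}$.

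The extra power of $\sigma$ has a simple origin. Take a finite difference of the log characteristic function with $p$ short steps and one long step. The noise contributes $O(\sigma^p)$ as long as the long step is shorter than about $1/\sigma$. A misaligned mixing vector contributes in proportion to the length of that step.

Several ingredients come from earlier work. Eliminating sources by finite differences is the classical proof of the Darmois–Skitovich theorem [15]. Characteristic functions were used for ICA in [10], [16], [17]. Their real zeros are exploited in [18], and Theorem 5(b) is a version of that observation. A rate of the form $\epsilon/\sqrt{\log(T\epsilon^2)}$ was found by Kotekal and Gao [19] for a Gaussian mean when a fraction $\epsilon$ of the observations is shifted. Our logarithmic lower bound, like those in deconvolution [20], hides a perturbation at high frequencies. Convolution inverses of probability laws are familiar from quasi-infinite divisibility [21].

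Section II states the assumptions and treats prewhitening and moment methods. Section III derives the deterministic bound. Section IV introduces the contrast and gives the minimax theorem. Section V discusses the case $p=2$. The constructions behind the lower bounds are in the Appendix.

### A. Notation

As in [4], vectors are italic capitals, matrices are bold capitals, and $A_i$ is the $i$th column of $\mathbf A$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_2$ is the spectral norm, and $\mathbf A^\dagger$ is the pseudo-inverse. The characteristic functions of $x_i$, $\mathbf MX$, $N$ and $Y$ are $\phi_i$, $\Phi^{\rm s}$, $\Phi^{\rm n}$ and $\Phi$, so that

$$\Phi=\Phi^{\rm s}\Phi^{\rm n},\qquad \Phi^{\rm s}(Z)=\prod_i\phi_i(M_i^TZ).$$

We write $\Delta_hf(s)=f(s+h)-f(s)$. Convolution is denoted by $*$ and the unit mass at zero by $\delta_0$. Densities are identified with the corresponding measures.

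## II. Prewhitening-Based and Moment-Based ICA

Fix an integer $p\geqslant2$ and a number $\beta\geqslant3$. The following assumptions hold throughout.

- **A1.** $\mathbf M$ belongs to the set $\mathcal M$ of $J\times I$ matrices with all singular values in $[1,\beta]$.
- **A2.** The source laws belong to a fixed weakly compact family $\mathcal S$ of non-Gaussian laws with zero mean, unit variance and uniformly bounded absolute moments of order $p+2$. Any finite set of such laws qualifies.
- **A3.** $N$ is independent of $X$, has zero mean, and satisfies $E|W^TN|^p\leqslant\sigma^p$ for all unit vectors $W$, where $0<\sigma\leqslant1$.

The coordinates of $N$ may depend on each other in any way. Positive constants $c,C$ depend only on $p$, $\beta$ and $\mathcal S$, and may change from line to line. Primed constants may also depend on the mixture under discussion, but not on $\sigma$ or $T$.

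The error of an estimate $\mathbf A$ is

$$\operatorname{err}(\mathbf A,\mathbf M)=\min_{\boldsymbol\Pi,\boldsymbol\Lambda}\|\mathbf M-\mathbf A\boldsymbol\Pi\boldsymbol\Lambda\| \tag{2}$$

with $\boldsymbol\Pi$ a permutation matrix and $\boldsymbol\Lambda$ diagonal. We optimize over scale because part of an unknown source can often be attributed to the noise. After reordering, the square of (2) is $\sum_i\operatorname{dist}(M_i,\mathbb RA_i)^2$.

For $\mathbf M,\mathbf M'\in\mathcal M$ and any $\mathbf A$,

$$\operatorname{err}(\mathbf A,\mathbf M)+\operatorname{err}(\mathbf A,\mathbf M')\geqslant\Big(\sum_i\min_j\sin^2\angle(M_i,M_j')\Big)^{1/2}. \tag{3}$$

Indeed, each column of $\mathbf A$ is matched with one $M_i$ and one $M'_j$. Both have norm at least one, so the sine of their angle is at most the sum of the two distances. Minkowski's inequality gives (3).

*Example 1:* Let $I=J$ be even. Let $\mathbf M$ and the covariance of a Gaussian noise be block diagonal, with respective blocks

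$$\begin{pmatrix}2&\epsilon\\ \epsilon&2\end{pmatrix},\qquad 4\epsilon\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

A1 and A3 hold for $\epsilon=c\sigma^2$. The observed covariance is $(2+\epsilon)^2$ times the identity, so the prewhitening of [4] forces the estimated columns to be orthogonal. The two true columns of a block have inner product $4\epsilon$ and norms at most three. Their distances $d_1,d_2$ to two orthogonal lines therefore satisfy $4\epsilon\leqslant3(d_1+d_2)$. Every choice of the orthogonal factor leaves an error of at least $c\sqrt I\sigma^2$.

Our other lower bounds are built in a plane. Let $\mathsf P_\epsilon$ be the law of $(x_i,\epsilon x_i)$, and let $W$ be a unit vector orthogonal to $M_i$. The map

$$(n,y)\longmapsto nM_i+yW \tag{4}$$

sends $\mathsf P_0$ and $\mathsf P_\epsilon$ to the laws of $M_ix_i$ and $(M_i+\epsilon W)x_i$. Suppose that two laws $\mathsf Q,\mathsf Q'$ on $\mathbb R^2$ have a common mean and $p$th absolute moments at most $(c\sigma)^p$. After centering, (4) sends them to noise laws that satisfy A3. It is then enough to compare $\mathsf P_0*\mathsf Q$ with $\mathsf P_\epsilon*\mathsf Q'$. If $\mathbf M'$ is obtained by replacing $M_i$ with $M_i+\epsilon W$, where $\epsilon\leqslant1$, the right side of (3) is at least $c\epsilon$.

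*Proposition 1:* Fix $k\geqslant2$, sources with finite moments of order $k$, and $\mathbf M$ with singular values in $(1,\beta)$. For every $\sigma$ there are $\mathbf M'\in\mathcal M$ and bounded noises $N,N'$ satisfying A3 with the following properties. The vectors $\mathbf MX+N$ and $\mathbf M'X+N'$ have the same moments up to order $k$, and every $\mathbf A$ has error at least $c'\sigma^p$ for one of $\mathbf M,\mathbf M'$. Here $c'$ may depend on $k$.

*Proof:* Let $\mathsf U$ be uniform on the unit disc. Put $a=(c\sigma)^p$ and $\mathsf Q'=(1-a)\delta_0+a\mathsf U$. Multiply the characteristic function of $\mathsf Q'$ by $\phi_1(t_1+\epsilon t_2)/\phi_1(t_1)$. The moments read from its Taylor expansion up to order $k$ change by $O(\epsilon)$, and those of orders zero and one do not change.

The Gram matrix of the monomials under $\mathsf U$ is invertible. These changes are therefore the moments of $q\mathsf U$ for a real polynomial $q$ with $|q|\leqslant C'\epsilon$ on the disc. For $\epsilon=c'a$, the measure $\mathsf Q=\mathsf Q'+q\mathsf U$ is a probability law bounded by $2\mathsf Q'$, and $\mathbf M'\in\mathcal M$. By construction, $\mathsf P_0*\mathsf Q$ and $\mathsf P_\epsilon*\mathsf Q'$ share their moments up to order $k$. Apply (4) and (3). ∎

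## III. Bound on Identification Error

We start with a quantitative form of non-Gaussianity. A law in $\mathcal S$ satisfies $|\phi(s)-1|\leqslant s^2/2$, so the principal logarithm $\psi=\log\phi$ is defined on $[-1,1]$.

*Lemma 2:* There is a constant $\ell\in(0,1/(4\beta)]$ with the following property. Each law in $\mathcal S$ has a point $s_*$, with $|s_*|\leqslant1/(4\beta)$, such that

$$c\prod_{l=0}^p|h_l|\leqslant|\Delta_{h_0}\cdots\Delta_{h_p}\psi(s_*)|\leqslant1\qquad\text{whenever }\sum_{l=0}^p|h_l|\leqslant\ell. \tag{5}$$

*Proof:* The derivatives of $\psi$ up to order $p+2$ are bounded by $C$ on $[-1,1]$. The maximum of $|\psi^{(p+1)}|$ on $|s|\leqslant1/(4\beta)$ is positive. Otherwise $\psi$ would be a polynomial near zero, which by Marcinkiewicz's theorem [15] happens only for Gaussian laws.

By uniform integrability, $\psi^{(p+1)}(s)$ depends continuously on the law. The maximum is thus lower semicontinuous on the compact set $\mathcal S$, and is at least some $c_0>0$. Let $s_*$ attain it.

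The difference in (5) equals $\prod h_l$ times an average of $\psi^{(p+1)}$ over points within $\ell$ of $s_*$. This average is within $C\ell$ of $\psi^{(p+1)}(s_*)$. A small enough $\ell$ gives both inequalities. ∎

Characteristic functions may vanish away from the origin, so we write differences multiplicatively. A *box* consists of a base point $Z$, short edges $V_1,\ldots,V_p$ and a long edge $V_0$, all in $\mathbb R^J$, with

$$\|Z\|+\sum_{l=1}^p\|V_l\|\leqslant\frac1{2\beta},\qquad\|V_0\|\leqslant\frac1{2\sigma}. \tag{6}$$

For a function $F$ and a given box, put

$$F_+=\prod_{|S|\text{ even}}F\Big(Z+\sum_{l\in S}V_l\Big),\qquad F_-=\prod_{|S|\text{ odd}}F\Big(Z+\sum_{l\in S}V_l\Big)$$

where $S$ runs through the subsets of $\{0,\ldots,p\}$. We call a box *adapted* to $\mathbf A$ if every column of $\mathbf A$ is orthogonal to at least one edge.

If $M_i$ is orthogonal to an edge, pairing the vertices along that edge shows that source $i$ contributes the same factor to $\Phi_+$ and $\Phi_-$. Hence $\Phi^{\rm s}_+=\Phi^{\rm s}_-$ on boxes adapted to $\mathbf M$.

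*Lemma 3:* On every box, $|\Phi^{\rm n}_+|\geqslant c$ and $\Phi^{\rm n}_-/\Phi^{\rm n}_+=e^\zeta$ with $|\zeta|\leqslant C\sigma^p$. Consequently, for any independent sources, every box adapted to $\mathbf M$ satisfies

$$|\Phi_+-\Phi_-|\leqslant C\sigma^p|\Phi_+|. \tag{7}$$

*Proof:* The box lies in the ball of radius $1/\sigma$, where $|\Phi^{\rm n}-1|\leqslant1/2$. By Hölder's inequality, derivatives of $\Phi^{\rm n}$ of order $r\leqslant p$ along unit vectors are bounded by $\sigma^r$. The chain rule then bounds the derivatives of order $p$ of $\log\Phi^{\rm n}$ by $C\sigma^p$. The same bound holds for its mixed difference along the $p$ short edges. One more difference, along $V_0$, at most doubles the bound and gives $\pm\zeta$. ∎

A long edge is useful only where $\Phi^{\rm s}$ is not too small. For $1\leqslant\tau\leqslant1/\sigma$, define

$$\mu(\tau)=\min_{Z,V_1,\ldots,V_p}\ \min_{\|V\|\leqslant\tau/2}\ \max_{1/2\leqslant y\leqslant1}|\Phi^{\rm s}_+|,\qquad V_0=yV \tag{8}$$

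where the first minimum is subject to (6).

We call a source *regular* if its characteristic function vanishes on no interval. Every source with $Ee^{s|x|}<\infty$ for some $s>0$ is regular, by analyticity.

If all sources are regular, then $\mu(\tau)>0$. To see this, view $\Phi^{\rm s}_+$ as a function of $y$. It is a finite product of factors $\phi_i(u+yv)$ with $|u|\leqslant1/2$. Each is a nonzero constant or has a closed nowhere dense zero set, so the maximum in (8) is positive. This maximum is continuous in the other variables, which range over a compact set.

The next theorem is a converse to (7).

*Theorem 4:* Let $\mathbf A\in\mathcal M$, $\lambda\geqslant1$ and $\rho\geqslant0$. Suppose that every box adapted to $\mathbf A$ satisfies

$$|\Phi_+-\Phi_-|\leqslant\lambda\big(\sigma^p|\Phi_+|+(1+\|V_0\|)\rho\big). \tag{9}$$

For each $\tau\in[1,1/\sigma]$ with $\mu(\tau)>0$, the columns of $\mathbf A$ can be ordered so that

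$$\max_i\operatorname{dist}(M_i,\mathbb RA_i)\leqslant C\lambda^2\Big(\frac{\sigma^p}\tau+\frac\rho{\mu(\tau)}\Big). \tag{10}$$

*Proof:* Write $\theta=\sigma^p/\tau+\rho/\mu(\tau)$. The left side of (10) is at most $\beta$. We may therefore assume $\lambda^2\theta\leqslant c_1$, with $c_1$ as small a constant as we wish. Since $\theta\geqslant\sigma^{p+1}\geqslant\sigma^{2p}$, we then have

$$\lambda\theta\leqslant c_1,\qquad\lambda\sigma^p\leqslant\sqrt{c_1}. \tag{11}$$

Fix $i$, and let $U^T$ be the $i$th row of $\mathbf M^\dagger$. Then $\|U\|\leqslant1$, $U^TM_i=1$, and $U$ is orthogonal to the other columns of $\mathbf M$.

*Step 1: A product inequality.* Let $V,W$ have norm at most one, and let each column of $\mathbf A$ be orthogonal to $V$ or to $W$. Put $v=|V^TM_i|$ and $w=|W^TM_i|$. We claim that

$$vw\leqslant C\lambda(\theta+\sigma^pw). \tag{12}$$

Assume $w>0$. Put $h=\ell/((p+1)\beta)$ and $y_0=\min(\tau/2,h/w)$. With $s_*$ the point of Lemma 2 for source $i$, consider

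$$Z=s_*U,\qquad V_1=hV,\qquad V_2=\cdots=V_p=hU,\qquad V_0=yW.$$

For $y\in[y_0/2,y_0]$ this box satisfies (6) and is adapted to $\mathbf A$. By (8) and Lemma 3, we can choose such a $y$ with $|\Phi_+|\geqslant c\mu(\tau)$.

The edge $V_2$ cancels all sources other than source $i$. Therefore

$$\Phi_-/\Phi_+=e^{\pm z+\zeta},\qquad z=\Delta_{yW^TM_i}\,\Delta_{hV^TM_i}\,\Delta_h^{p-1}\psi_i(s_*).$$

The absolute values of the steps sum to at most $\ell$, so (5) gives $c\,yvw\leqslant|z|\leqslant1$. On the unit disc, $|z|\leqslant C|e^{\pm z}-1|$. Using $|\zeta|\leqslant C\sigma^p$ and (9), we obtain

$$yvw\leqslant C|\Phi_-/\Phi_+-1|+C\sigma^p\leqslant C\lambda\Big(\sigma^p+\frac{(1+y)\rho}{\mu(\tau)}\Big).$$

Now $1/y\leqslant C(1/\tau+w)\leqslant C$. Division by $y$ proves (12). By (11), it also follows that $vw\leqslant C\sqrt{c_1}$.

*Step 2: Selection of a column.* Write $M_i=\mathbf AG+R$ with $G=\mathbf A^\dagger M_i$. If $R\neq0$, the choice $V=W=R/\|R\|$ gives $\|R\|^2\leqslant C\sqrt{c_1}$. For small $c_1$, it follows that $\|G\|\geqslant1/(2\beta)$.

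Suppose that $g_j^2\leqslant\|G\|^2/3$ for all $j$. We can then write $G=G'+G''$, where the two parts have disjoint supports and squared norms at least $\|G\|^2/3$. The vectors

$$V=(\mathbf A^\dagger)^TG'/\|G'\|,\qquad W=(\mathbf A^\dagger)^TG''/\|G''\|$$

are allowed in Step 1. They give $vw=\|G'\|\|G''\|\geqslant1/(12\beta^2)$, which is impossible for small $c_1$. Hence $|g_j|\geqslant1/(4\beta)$ for some $j$.

*Step 3: Distance to that column.* Put $d=\operatorname{dist}(M_i,\mathbb RA_j)$. Let $V^T$ be the $j$th row of $\mathbf A^\dagger$, and let $W$ be a unit vector orthogonal to $A_j$ with $W^TM_i=d$. Then (12) reads

$$|g_j|\,d\leqslant C\lambda\theta+C\lambda\sigma^pd.$$

By (11), the last term can be absorbed on the left. Thus $d\leqslant C\lambda\theta$.

Finally, suppose that two columns $M_i,M_{i'}$ select the same $j$. Then $\operatorname{dist}(M_i,\mathbb RM_{i'})\leqslant Cc_1$, whereas A1 makes this distance at least one. The selection is therefore a permutation. ∎

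We can now describe what an infinite record reveals. A *second representation* of $Y$ is a vector $\mathbf M'X'+N'$ with the same law as $Y$, where $\mathbf M'\in\mathcal M$, $X'$ has independent components, and $N'$ satisfies A3. For fixed $\mathbf M$ and $X$, define the *ambiguity* of column $i$ by

$$\operatorname{amb}_i(\sigma)=\sup\ \min_j\operatorname{dist}(M_i,\mathbb RM_j').$$

The supremum is over all $N$ satisfying A3 and all second representations.

We call a source with law $\mathsf P$ *invertible* if $\eta*\mathsf P=\delta_0$ for a finite signed measure $\eta$, and both $\mathsf P$ and $|\eta|$ have moments of all orders. There are two simple classes of examples.

- Sources with all moments and an atom of mass greater than $1/2$, such as sparse Bernoulli–Gaussian sources. A Neumann series gives $\eta$.
- Sources on a finite equispaced alphabet whose characteristic function has no real zero. Up to a phase factor, $1/\phi$ then has a Fourier series with exponentially decaying coefficients.

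*Theorem 5:* Let all sources be regular. In (c) and (d), let the singular values of $\mathbf M$ lie in $(1,\beta)$.

(a) Every second representation satisfies $\max_i\operatorname{dist}(M_i,\mathbb RM'_i)\leqslant C\sigma^{p+1}$ after reordering.

(b) If $\phi_i$ has a real zero $s$, then $\operatorname{amb}_i(\sigma)=0$ for $\sigma<\|M_i\|/|s|$.

(c) If $\phi_i$ has no real zero and $x_i$ has moments of all orders, then $\operatorname{amb}_i(\sigma)>0$ for every $\sigma$.

(d) If $x_i$ is invertible, then $\operatorname{amb}_i(\sigma)\geqslant c'\sigma^{p+1}$.

In (c) and (d), the second representation can be taken with the same source laws.

*Proof:* By Lemma 3, $\mathbf A=\mathbf M'$ satisfies (9) with $\rho=0$ and $\lambda=C$. Theorem 4 with $\tau=1/\sigma$ gives (a).

For (b), work in the open ball of radius $1/\sigma$. Neither noise characteristic function vanishes there. By regularity, the zero set of $\Phi$ in the ball is nowhere dense. It contains the nonempty intersection of the ball with the hyperplane $M_i^TZ=s$.

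The closed zero sets of the $I$ factors $\phi'_j(M_j'^TZ)$ cover this intersection. One factor therefore vanishes on a relatively open part of it. If $M_j'$ were not parallel to $M_i$, that factor would vanish on an open subset of the ball, a contradiction.

Parts (c) and (d) are proved in the Appendix. ∎

For a source on a finite equispaced alphabet, the theorem leaves just two possibilities at high SNR. The ambiguity of its column is either zero or of exact order $\sigma^{p+1}$.

## IV. Statistical Considerations and Minimax Analysis

Let $\hat\Phi$ be the empirical characteristic function of the $T$ samples, and put $\rho=\sqrt{J/T}$. We propose the contrast

$$\Psi(\mathbf A)=\max_{\text{boxes adapted to }\mathbf A}\ \frac{|\hat\Phi_+-\hat\Phi_-|}{\sigma^p|\hat\Phi_+|+(1+\|V_0\|)\rho}. \tag{13}$$

The orthogonal complements of sets of columns vary continuously on $\mathcal M$. Hence $\Psi$ is continuous on this compact set, and we let $\hat{\mathbf M}$ be a measurable minimizer. The estimator uses $p$, $\beta$ and $\sigma$, but no information about the source laws. It solves a finite-dimensional min–max problem. We make no claim about its computational cost.

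*Theorem 6:* For every $\tau\in[1,1/\sigma]$ with $\mu(\tau)>0$,

$$\big(E\operatorname{err}(\hat{\mathbf M},\mathbf M)^2\big)^{1/2}\leqslant C\sqrt I\,\Big(\frac{\sigma^p}\tau+\frac{\sqrt{J/T}}{\mu(\tau)}\Big). \tag{14}$$

For regular sources, the upper limit of the left side as $T\to\infty$ is thus at most $C\sqrt I\sigma^{p+1}$. For finite-alphabet sources, the left side is at most $C'(T^{-1/2}+\sigma^{p+1})$.

*Proof:* Put

$$\delta=\sup_Z\frac{|\hat\Phi(Z)-\Phi(Z)|}{1+\|Z\|},\qquad\xi=1+\delta/\rho.$$

Characteristic functions are bounded by one, so $|\hat\Phi_\pm-\Phi_\pm|\leqslant C(1+\|V_0\|)\delta$ on every box. Together with (7), this gives $\Psi(\hat{\mathbf M})\leqslant\Psi(\mathbf M)\leqslant C\xi$. Passing back from $\hat\Phi$ to $\Phi$ shows that $\hat{\mathbf M}$ satisfies (9) with $\lambda=C\xi^2$. By Theorem 4, it remains to prove $E\xi^8\leqslant C$.

For $n\geqslant0$, let $d_n=\sup_{\|Z\|\leqslant2^n}|\hat\Phi(Z)-\Phi(Z)|$. Sine and cosine are 1-Lipschitz, so symmetrization and the contraction principle [22] give

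$$Ed_n\leqslant C2^n\big(E\|Y\|^2/T\big)^{1/2}\leqslant C2^n\rho.$$

Replacing one sample changes $d_n$ by at most $2/T$. The bounded differences inequality [22] gives $(E|d_n-Ed_n|^8)^{1/8}\leqslant C/\sqrt T$. Since

$$\delta\leqslant2\sup_n2^{-n}Ed_n+2\sum_n2^{-n}|d_n-Ed_n|,$$

we obtain $(E\delta^8)^{1/8}\leqslant C\rho$. This proves (14).

For finite alphabets, $\Phi^{\rm s}_+$ in (8) is an exponential sum in $y$ with real frequencies. Its number of terms $m$ is bounded in terms of $p$, $I$ and the alphabet sizes. Turán's lemma [23] states that the maximum modulus of such a sum on $[0,1]$ is at most $C^m$ times its maximum modulus on $[1/2,1]$. At $y=0$, each of the $2^p$ values of $\Phi^{\rm s}$ has modulus at least $7/8$, by (6). Hence $\mu(\tau)\geqslant c'$ for all $\tau$, and we take $\tau=1/\sigma$. ∎

To state the main result, we single out two source laws:

$$x_{\rm B}=\begin{cases}\sqrt2&\text{with probability }1/3\\-1/\sqrt2&\text{with probability }2/3\end{cases}\qquad\quad x_{\rm G}=\frac{g+\sqrt3\,s}2. \tag{15}$$

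Here $g$ is standard Gaussian and $s$ is an independent equiprobable sign. The fourth-order cumulants are $-3/2$ and $-9/8$.

We now require that $\mathcal S$ contain these two laws, and that its members satisfy $Ee^{tx}\leqslant e^{\kappa t^2}$ for all real $t$ and a common $\kappa$. An example is the family of all standardized laws with $Ee^{tx}\leqslant e^{t^2}$ and $|Ex^4-3|\geqslant1$. Define the minimax error

$$\mathcal R=\inf_{\mathbf A}\ \sup\ \big(E\operatorname{err}(\mathbf A,\mathbf M)^2\big)^{1/2}$$

where the infimum is over all estimators and the supremum is over all models satisfying A1–A3.

*Theorem 7:* Let $\mathcal S$ be as just described, and put

$$b(t)=\frac{\sigma^p}{\sqrt{\log(e+t\sigma^{2p})}}+\sigma^{p+1}.$$

For all $2\leqslant I\leqslant J\leqslant T$ and $0<\sigma\leqslant1$,

$$c\sqrt I\,\Big(\sqrt{I/T}+b(T)\Big)\leqslant\mathcal R\leqslant C\sqrt I\,\Big(\sqrt{J/T}+b(T/J)\Big). \tag{16}$$

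The minimizer of (13) attains the upper bound. The lower bound holds even if the source laws are known. In particular, for fixed $I$ and $J$,

$$\mathcal R\asymp\frac1{\sqrt T}+\frac{\sigma^p}{\sqrt{\log(e+T\sigma^{2p})}}+\sigma^{p+1}. \tag{17}$$

*Proof:* Let $F(y)$ denote $\Phi^{\rm s}_+$ in (8). The tail condition makes $F$ entire. For real $Z$, complex $y$ and $\|V\|\leqslant\tau/2$,

$$|\Phi^{\rm s}(Z+yV)|\leqslant Ee^{-(\operatorname{Im}y)V^T\mathbf MX}\leqslant e^{\kappa\beta^2|y|^2\tau^2/4}.$$

So $|F|\leqslant e^{C\tau^2}$ on $|y|\leqslant2$, while $|F(0)|\geqslant c$. Apply the two-constants theorem [24] to this disc, slit along $[1/2,1]$. It gives

$$|F(0)|\leqslant\Big(\max_{[1/2,1]}|F|\Big)^{\alpha}\Big(\max_{|y|=2}|F|\Big)^{1-\alpha}$$

where $\alpha>0$, the harmonic measure of the slit seen from zero, is an absolute constant. Thus $\mu(\tau)\geqslant e^{-C_0\tau^2}$ for a constant $C_0$.

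Put $u=\sigma^p/\rho$ and $L=\log(e+u^2)$, and choose

$$\tau=\min\Big\{1/\sigma,\ \max\big(1,\sqrt{L/(4C_0)}\big)\Big\}.$$

Then $\sigma^p/\tau\leqslant Cb(T/J)$. Moreover,

$$\rho/\mu(\tau)\leqslant C\rho\,(e+u^2)^{1/4}\leqslant C\rho\,(1+u/\sqrt L)=C(\rho+\sigma^p/\sqrt L).$$

Substitution in (14) proves the upper bound. The lower bound is proved in the Appendix. Finally, $\log(e+t)\leqslant\log J+\log(e+t/J)$ gives $b(T/J)\leqslant\sqrt{1+\log J}\;b(T)$, and (17) follows. ∎

For $I=J$, the two sides of (16) differ by at most a factor $C\sqrt{\log J}$. They agree up to a dimension-free constant when $T\sigma^{2p}\leqslant J$, where the sampling term dominates. They also do so when $T\sigma^{2p}\geqslant J^2$, where the two logarithms are comparable.

## V. The Case of a Power Constraint

Take $p=2$ and fixed dimensions, and write $\mathrm{SNR}=\sigma^{-2}$. Formula (17) has three regimes.

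| Record length | Order of the minimax error |
|---|---|
| $T\leqslant\mathrm{SNR}^2$ | $T^{-1/2}$ |
| $\mathrm{SNR}^2\leqslant T\leqslant\mathrm{SNR}^2e^{\mathrm{SNR}}$ | $\mathrm{SNR}^{-1}\big/\sqrt{\log(e+T/\mathrm{SNR}^2)}$ |
| $T\geqslant\mathrm{SNR}^2e^{\mathrm{SNR}}$ | $\mathrm{SNR}^{-3/2}$ |

The level $\mathrm{SNR}^{-1}$ of Example 1 can therefore be beaten, but in the worst case this is expensive. Gaining a large factor $k$ requires a record of length $\mathrm{SNR}^2e^{\Theta(k^2)}$, and the gain stops at $k\asymp\sqrt{\mathrm{SNR}}$.

The cost comes from sources whose characteristic functions decay quickly. For finite alphabets, Theorem 6 reaches the cubic level with a record of order $\mathrm{SNR}^3$. At the other extreme, a source with a compactly supported characteristic function can make an error of order $\mathrm{SNR}^{-1}$ unavoidable for every $T$. This is shown in Example 2 of the Appendix.

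## VI. Conclusion

For real, well-conditioned mixtures of fixed size and the light-tailed source classes of Theorem 7, we have found the order of the best achievable identification error in noise of unknown distribution. When only the noise power is bounded, the $\sigma^2$ level associated with prewhitening is a worst-case bound for every algorithm, up to a factor $\sqrt{\log T}$. The limit for infinite records is $\sigma^3$. It is attained by a contrast that probes the characteristic function at frequencies of order $1/\sigma$, and it cannot be guaranteed from finitely many moments.

Three questions remain open: the factor $\sqrt{\log J}$ in (16), the exact dependence on $J$ when $J\gg I$, and efficient computation in high dimension.

## Appendix: Lower Bounds

For $\tau\geqslant1$, let

$$f(y)=\tfrac{p+1}2\,\tau\,(1+\tau|y|)^{-p-2}.$$

This density has $p$th absolute moment $C\tau^{-p}$ and satisfies

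$$|f'|\leqslant(p+2)\tau f,\qquad f(y-v)\leqslant(1+\tau|v|)^{p+2}f(y). \tag{18}$$

The next lemma uses noise impulses of probability $a$ to compensate a tilt of size $a/\tau$ in a mixing vector.

*Lemma 8:* Let $x$ be an invertible source, and let $0<a<1$. Let $\mathsf F$ be a law on $\mathbb R$ with $p$th absolute moment at most $C_1a$. Let $k$ be an integrable, absolutely continuous function with finite first absolute moment and $|k'|\leqslant C_1\tau f$. For $0<\epsilon\leqslant c_2a/\tau$, there are laws $\mathsf Q,\mathsf Q'$ on $\mathbb R^2$ with a common mean and $p$th absolute moments at most $C_2a$ such that

$$\mathsf P_\epsilon*\mathsf Q'-\mathsf P_0*\mathsf Q=(1-a)\,(\mathsf P_\epsilon-\mathsf P_0)*\big(\delta_0\otimes(\mathsf F-k)\big). \tag{19}$$

The constants $c_2,C_2$ depend only on $p$, $C_1$ and the law of $x$.

*Proof:* Constants in this proof have the same dependence. Let $\mathsf P$ be the law of $x$ and $\eta$ its convolution inverse. Put

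$$\omega=|\eta|*\big[(1+|x|)^{p+3}\mathsf P(dx)\big],\qquad\nu=\sum_{n\geqslant1}2^{-n}(\omega/m)^{*n}$$

where $m$ is the mass of $\omega$. Then $\nu$ is a probability law with finite $p$th moment, and

$$\omega\leqslant2m\nu,\qquad\omega*\nu\leqslant2m\nu. \tag{20}$$

Define

$$\begin{aligned}\mathsf Q'&=(1-a)\,\delta_0\otimes\mathsf F+a\,\nu\otimes f\\ \mathsf Q&=\mathsf Q'+(\eta\otimes\delta_0)*(\mathsf P_\epsilon-\mathsf P_0)*\big[(1-a)\,\delta_0\otimes k+a\,\nu\otimes f\big].\end{aligned}$$

Since $\eta\otimes\delta_0$ inverts $\mathsf P_0$, identity (19) holds. The measure $\mathsf P_\epsilon-\mathsf P_0$ has zero mass and zero mean. Therefore $\mathsf Q$ has the same mass and mean as $\mathsf Q'$.

It remains to check positivity and moments. We have

$$(\mathsf P_\epsilon-\mathsf P_0)*(\delta_0\otimes k)=\mathsf P(dx)\,[k(y-\epsilon x)-k(y)]\,dy.$$

As $\epsilon\tau\leqslant1$, (18) bounds the absolute value of the bracket by $C\epsilon\tau(1+|x|)^{p+3}f(y)$. The same holds with $f$ in place of $k$. By (20),

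$$|\mathsf Q-\mathsf Q'|\leqslant C\epsilon\tau\,(\omega+a\,\omega*\nu)\otimes f\leqslant C\epsilon\tau\,\nu\otimes f.$$

For small $c_2$ this is at most $a\,\nu\otimes f$, so $0\leqslant\mathsf Q\leqslant2\mathsf Q'$. Finally, the $p$th moment of $\mathsf Q'$ is at most $Ca$ by its definition. ∎

*Proof of Theorem 5(d):* Take $a=(c'\sigma)^p$, $\tau=a^{-1/p}$ and $\mathsf F=k=f$. The right side of (19) vanishes. Thus

$$\mathsf P_\epsilon*\mathsf Q'=\mathsf P_0*\mathsf Q\qquad\text{with }\epsilon=c'\sigma^{p+1}. \tag{21}$$

Decrease $c'$ so that $\mathbf M'\in\mathcal M$, and apply (4). ∎

*Proof of Theorem 5(c):* Let $f_0$ be the density proportional to

$$\Big(\frac{\sin y}y\Big)^{2p+2}+\Big(\frac{\cos y}{y+\pi/2}\Big)^{2p+2}. \tag{22}$$

It is comparable to $(1+|y|)^{-2p-2}$ and has a compactly supported Fourier transform. Let $q$ be $f_0\otimes f_0$, rescaled to have $p$th absolute moment at most $(c\sigma)^p$. Then $q(Z-V)\leqslant C_\sigma(1+\|V\|)^{4p+4}q(Z)$.

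Let $\chi$ be a real, even, smooth, compactly supported function that equals one on the support of the Fourier transform of $q$. The function

$$\chi(t_1,t_2)\Big(\frac{\phi_i(t_1+\epsilon t_2)}{\phi_i(t_1)}-1\Big)$$

is smooth, vanishes at the origin, and tends to zero with all its derivatives as $\epsilon\to0$. It is therefore the Fourier transform of a real function $k_\epsilon$ that has zero integral and tends to zero in the Schwartz space.

For small $\epsilon$ we get $|q*k_\epsilon|\leqslant q$. Then $\mathsf Q'=q$ and $\mathsf Q=q+q*k_\epsilon$ are probability laws with $\mathsf Q\leqslant2\mathsf Q'$. Their Fourier transforms show that $\mathsf P_0*\mathsf Q=\mathsf P_\epsilon*\mathsf Q'$, which also forces equal means. Apply (4). ∎

If another source has a Gaussian component, a larger tilt can be hidden almost perfectly. Let $\gamma$ be the standard Gaussian density.

*Lemma 9:* Let $x=x_{\rm B}$, $0<a<1$, $\tau\geqslant1$ and $0<\epsilon\leqslant ca/\tau$. There are laws $\mathsf Q,\mathsf Q'$ with a common mean and $p$th absolute moments at most $Ca$ such that

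$$\chi^2\big(\mathsf P_0*\mathsf Q*(\delta_0\otimes\gamma)\ \big\|\ \mathsf P_\epsilon*\mathsf Q'*(\delta_0\otimes\gamma)\big)\leqslant C\epsilon^2e^{-\tau^2/72}. \tag{23}$$

*Proof:* Fix an even Schwartz function $k_0$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Apply Lemma 8 with $\mathsf F=\delta_0$ and

$$k(y)=\tau k_0(\tau y)\,e^{-4y^2},$$

which satisfies $|k'|\leqslant C\tau f$. Put $r=\gamma-k*\gamma$.

By (19), the two laws in (23) differ by $(1-a)\mathsf P(dx)[r(y-\epsilon x)-r(y)]\,dy$. By the definition of $\mathsf Q'$, the second law is at least $(1-a)\mathsf P(dx)\gamma(y-\epsilon x)\,dy$. The divergence is therefore at most

$$E\int\frac{(r(y)-r(y+\epsilon x))^2}{\gamma(y)}\,dy. \tag{24}$$

We bound $r'$ in two ways. Let $z$ be centered Gaussian with variance eight. The Fourier transform of $k$ at $t$ is the expectation of that of $k_0$ at $(t-z)/\tau$. It thus differs from one by at most $\Pr(|t-z|>\tau)$. With $g$ an independent standard Gaussian, Fourier inversion and the Cauchy–Schwarz inequality give

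$$\sup|r'|\leqslant C\,E\big\{|g|\,1_{|g-z|>\tau}\big\}\leqslant Ce^{-\tau^2/36}.$$

Next, $|\gamma'(y)|\leqslant Ce^{-0.45y^2}$, and $4v^2+0.45(y-v)^2\geqslant0.4y^2$ for all $v$. Since $\tau k_0(\tau\,\cdot)$ has a fixed $L^1$ norm, it follows that $|r'(y)|\leqslant Ce^{-0.4y^2}$.

Raising the two bounds to the powers $1/2$ and $3/2$ and multiplying yields

$$r'(y)^2\leqslant Ce^{-\tau^2/72}e^{-0.6y^2}.$$

Insert this in (24), using the mean value theorem and $|x|\leqslant\sqrt2$. The integral converges because $0.6>1/2$, and (23) follows. ∎

*Proof of the lower bound in Theorem 7:* We use Assouad's lemma [25] in the following form. Suppose that laws are indexed by the vertices of an $m$-dimensional cube, and that neighbors are at total variation distance at most $1/2$. Then every estimator of the vertex has expected Hamming error at least $m/4$, on average over the cube.

Put $n=\lfloor I/2\rfloor$. Give the first $n$ sources the law of $x_{\rm B}$ and the others that of $x_{\rm G}$. For $\boldsymbol\Theta\in\mathbb R^{n\times n}$, define $\mathbf M_{\boldsymbol\Theta}$ as follows: it has twos on its main diagonal, the block $\boldsymbol\Theta$ in rows $n+1,\ldots,2n$ and columns $1,\ldots,n$, and zeros elsewhere. We call $\boldsymbol\Theta$ admissible if $\|\boldsymbol\Theta\|_2\leqslant1$. In that case $\mathbf M_{\boldsymbol\Theta}\in\mathcal M$.

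Consider two admissible matrices. Each column of the corresponding mixing matrices is within $30^\circ$ of its coordinate axis. Columns with different indices thus span lines at an angle of at least $30^\circ$. For the same index $i\leqslant n$ and any scalar $t$,

$$\|\Theta_i-\Theta'_i\|\leqslant\|\Theta_i-t\Theta_i'\|+|1-t|\leqslant2\|M_i-tM_i'\|.$$

So the right side of (3) is at least $c\|\boldsymbol\Theta-\boldsymbol\Theta'\|$. Given an estimator $\mathbf A$ and a finite admissible family, let $\hat{\boldsymbol\Theta}$ minimize $\operatorname{err}(\mathbf A,\mathbf M_{\hat{\boldsymbol\Theta}})$ over the family. Then every member satisfies

$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|\leqslant C\operatorname{err}(\mathbf A,\mathbf M_{\boldsymbol\Theta}). \tag{25}$$

*The two noise terms.* Let $\boldsymbol\Theta=\epsilon\operatorname{diag}(v_1,\ldots,v_n)$ with $v_l\in\{0,1\}$. In coordinates $l$ and $n+l$, place the noise $(2z_1,z_2)$. Here $(z_1,z_2)$ has the centered version of $\mathsf Q$ if $v_l=0$, and of $\mathsf Q'$ if $v_l=1$. Take different pairs independent, and put no noise in the remaining coordinates.

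For independent centered variables $w_l$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\Big(E\big|\sum_l w_l\big|^p\Big)^{2/p}\leqslant C\sum_l(E|w_l|^p)^{2/p}.$$

Hence A3 holds with $a=(c\sigma)^p$, where $c$ does not depend on $n$. Neighboring vertices differ only in one independent pair of observed coordinates.

With the laws in (21) and $\epsilon=c\sigma^{p+1}$, all vertices give the same observation law. Alternatively, take the laws of Lemma 9 with

$$\tau^2=72\log(e+T\sigma^{2p}),\qquad\epsilon=c\sigma^p/\tau.$$

Coordinate $n+l$ contains $2x_{n+l}=g+\sqrt3s$, which supplies the Gaussian convolution in (23). Adding the sign cannot increase the divergence. The Kullback–Leibler divergence between neighboring $T$-sample laws is therefore at most $CT\epsilon^2/(e+T\sigma^{2p})$. For small $c$ this is at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$.

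In both cases, Assouad's lemma and (25) give $\mathcal R^2\geqslant cn\epsilon^2$. Hence $\mathcal R\geqslant c\sqrt I\,b(T)$.

*The sampling term.* Take $N=0$ and $\boldsymbol\Theta=\epsilon\mathbf S$, with $\mathbf S$ a sign matrix and $\epsilon=c/\sqrt T$. Changing one sign shifts one standard Gaussian variable by $2\epsilon x_l$. The $T$-sample Kullback–Leibler divergence is thus at most $2T\epsilon^2\leqslant1/2$.

A uniformly random sign matrix has expected spectral norm at most $C\sqrt n$. Since $T\geqslant n$, for small $c$ at most one eighth of the vertices are inadmissible. Define $\hat{\boldsymbol\Theta}$ using the admissible vertices. Its average Hamming error over the whole cube is at least $n^2/4$, and the inadmissible vertices contribute at most $n^2/8$. Some admissible vertex therefore has expected Hamming error at least $n^2/8$. By (25), $\mathcal R^2\geqslant cI^2/T$. Combining the bounds completes the proof. ∎

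*Example 2:* Regularity cannot be dropped from Theorem 5(a). Let $I=J=2$ and let $\mathbf M$ be twice the identity. Take $x_1=x_{\rm B}$, and give $x_2$ the standardized version of the density (22). In Lemma 8, take $\tau=1$, $a=(c\sigma)^p$ and $\mathsf F=\delta_0$. Let $k$ be a real Schwartz function whose Fourier transform equals one on the support of the characteristic function of $2x_2$. Adding $2x_2$ to the second coordinate annihilates the right side of (19). The first column then has ambiguity at least $c\sigma^p$.
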